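\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem,tikz}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Lam}{\Lambda}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}

\title{\textbf{One Concave Curve:\\ A Short Proof of the Three-Region Equilibrium\\ in Liability Signaling}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent \citet{bauer2026a} studies providers with uniformly distributed skill who signal through liability exposure, at a cost linear in that exposure. When the available exposures are $\{0\}\cup[F,C]$ and both cutoffs are interior, the equilibrium consists of a pool at zero, a separating interval and a pool at the ceiling. We give a shorter, self-contained proof of his theorem, including its boundary cases and its D1 beliefs. Plotted against exposure, the beliefs of the separating types form a concave arc, and the two pools lie on the tangents at its ends. The sign of one derivative then excludes every deviation and identifies every off-path belief. Uniqueness of the lower cutoff, which as in the original uses the power rescue technology, follows by rescaling. The same argument supplies an equilibrium in the parameter region that the theorem leaves unresolved.
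\end{abstract}

\section{Introduction}

An auditor who is good at catching a machine's mistakes can afford to promise compensation for those she misses. A weaker competitor finds the same promise expensive, so the promise can reveal skill. But a small promise is not worth suing on, and a large one cannot be enforced. The auditor's effective choice is between no exposure and an exposure between a floor $F$ and a ceiling $C$.

The main theorem of \citet[Propositions~2 and~3]{bauer2026a} describes an equilibrium of this market. It has up to three regions of types, and the original proof examines the possible moves between them in turn. That leads to seven classes of deviation and a further argument for the off-path beliefs. We show that these cases need not be distinguished.

\subsection{What this paper does}

We keep the original game: uniform types, a payoff linear in belief and in exposure, and a message set equal to $[F,C]$ or $\{0\}\cup[F,C]$.

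\textbf{First, one derivative replaces the deviation analysis.} We place all on-path beliefs on a single concave curve over $[0,C]$, drawn across the exposures that are forbidden or unused. Each type's message is its best point on the whole curve. At an unused message the curve's height is the lowest D1 threshold, and its slope identifies the type that has it (Lemma~\ref{lem:curve}). The two cutoff equations become Bayes' rule at the curve's two ends.

\textbf{Second, a rescaling replaces the calculation for the lower cutoff.} Under the power technology, the function defining that cutoff is a product of two increasing factors. With these two observations we prove the full theorem (Proposition~\ref{prop:main}).

\textbf{Third, the unresolved regime is a straight line.} When the ceiling leaves no room for separation, the original theorem gives only a necessary condition for pooling at $C$. We show that the condition is also sufficient, and that two pools form an equilibrium when it fails. A D1 equilibrium therefore exists for both message sets and all $0<F\le C$ (Corollary~\ref{cor:rest}).

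\subsection{Relation to the source paper}

The model, the formulas for the schedule and cutoffs, and the theorem are Bauer's. Our contribution is the proof and the completion just described. The proof uses elementary calculus and no lemma from that paper or any other. We know of no earlier proof of the full statement besides the original, and Table~\ref{tab:compare} compares the two.

\section{Related literature}

\paragraph{Separation and pooling at a bound.} Costly separation goes back to \citet{spence1973}, and its least-cost form to \citet{riley1979}. \citet{mailath1987} derives differentiability of a separating strategy from incentive compatibility; our Step~4 is an elementary case of that idea. The D1 criterion comes from \citet{banks1987} and \citet{chokreps1987}. \citet{chosobel1990} show that in monotonic games with single crossing it confines pooling to the highest signal, and \citet{ramey1996} studies D1 with a continuum of types. Separation of low types with pooling at the top also appears in \citet{kartik2009}.

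\paragraph{Tariffs and convexity.} Our method adapts a standard device from screening: implement an allocation by one tariff offered to all types, and use linearity of payoffs to turn incentive compatibility into convexity \citep{myerson1981,rochet1985,rochet1987}. Reading D1 from the lower envelope of equilibrium indifference curves is also familiar. \citet{frankel2026} connect signaling under multiplicative costs with the payment identity of mechanism design, for fully separating equilibria. We claim none of these ideas. What we add is that in this game the tariff can be written down in advance, as an exponential arc with two tangents, and that doing so disposes of both pools and all off-path messages together.

\section{Model}\label{sec:model}

\subsection{Primitives}

Skill $S$ is uniform on $[s_F,\alpha]$, where $0<s_F<\alpha$. Type $s$ rescues a failed case with probability $\rho(s)$. We assume that $\rho$ is differentiable, $\rho'>0$ and $\rho(\alpha)<1$, and put $u=1-\rho$. The \emph{power technology} is $\rho(s)=\rho_{\max}(s/\alpha)^p$ with $p>0$; the source takes $p<1$.

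The provider chooses an exposure $x\in\X$, where $\X$ is $[F,C]$ or $\{0\}\cup[F,C]$ and $0<F\le C$. These are the two message sets allowed by the source's hypothesis $q=1$. If clients expect rescue probability $b$, type $s$ earns $\chi b-\theta\pi u(s)x$. Here $\chi>0$ is the client's stake and $\theta\pi>0$ is the probability of a verifiable machine failure. Dividing by $\theta\pi$, we use the payoff
\[
U(s,x;b)=\lambda b-u(s)x,\qquad \lambda=\frac{\chi}{\theta\pi}.
\]
Write $\bar\rho=\E\rho(S)$, $\rho_L(a)=\E[\rho(S)\mid S\le a]$ and $\rho_H(c)=\E[\rho(S)\mid S\ge c]$, extended continuously to the endpoints. The theorem is stated in terms of
\begin{gather*}
Q(a)=\lambda\,\frac{\rho(a)-\rho_L(a)}{u(a)},\qquad
\Lam_a(s)=F+\lambda\log\frac{u(a)}{u(s)},\\
\Phi_a(c)=C-\Lam_a(c)-\lambda\,\frac{\rho_H(c)-\rho(c)}{u(c)}.
\end{gather*}

\subsection{Timing and equilibrium}

The provider learns $s$ and sends $\sigma(s)\in\X$. Clients then form a belief in $[\rho(s_F),\rho(\alpha)]$. A message in $\X$ is \emph{used} if some type sends it, and \emph{unused} otherwise. The \emph{Bayesian belief} at a used message is the mean of $\rho$ over its senders, which is $\rho(s)$ if $s$ is the only one. In a perfect Bayesian equilibrium (PBE), beliefs at used messages are Bayesian and every type chooses optimally.

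At an unused $x$, the \emph{threshold} of type $s$ is the real number $b$ for which $U(s,x;b)$ equals that type's payoff under $\sigma$. If one type $t$ has a lower threshold than all others, the \emph{D1 belief} at $x$ is $\rho(t)$. This is how the source applies the criterion. In equilibrium, D1 forces this belief if some feasible belief would make $x$ profitable for some type, and permits it otherwise. We call $\sigma$ a \emph{D1 equilibrium} if it is a PBE with these beliefs.

Finally, a schedule $\ell$ \emph{separates} an interval of types if $U(s,\ell(s);\rho(s))\ge U(s,\ell(t);\rho(t))$ for all $s,t$ in that interval.

\section{The signaling window from one curve}

\subsection{All deviations at once}

Think of $\tau(x)$ as the type that is marginal at exposure $x$, and of $B$ as a curve of beliefs whose slope at $x$ is that of this type's indifference line.

\begin{lemma}[One curve]\label{lem:curve}
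Let $\tau:[0,C]\to[s_F,\alpha]$ be continuous and nondecreasing, and let $B:[0,C]\to\mathbb R$ satisfy $\lambda B'(x)=u(\tau(x))$. Let $\sigma$ be a strategy that sends types below $\tau(0)$ to $0$, types above $\tau(C)$ to $C$, and every other type $s$ to a point of $\tau^{-1}(s)$. Suppose that $B$ equals the Bayesian belief at every used message.

Then the D1 belief at each unused $x$ is $\rho(\tau(x))$, and $\sigma$ is a D1 equilibrium if and only if
\begin{equation}\label{eq:test}
B(x)\ge\rho(\tau(x))\quad\text{at every unused }x.
\end{equation}
\end{lemma}

\begin{proof}
The function $W_s(x)=U(s,x;B(x))$ has derivative
\begin{equation}\label{eq:key}
W_s'(x)=\rho(s)-\rho(\tau(x)),
\end{equation}
which has the sign of $s-\tau(x)$. Its set of maximizers on $[0,C]$ is therefore $\{0\}$ if $s<\tau(0)$, $\{C\}$ if $s>\tau(C)$, and $\tau^{-1}(s)$ otherwise. This set contains $\sigma(s)$, so type $s$ earns $\max W_s$ and gains from no used message. An unused $x$ lies in the set exactly when $s=\tau(x)$. At belief $B(x)$, then, type $\tau(x)$ is indifferent about moving to $x$ and every other type strictly loses. So $\tau(x)$ alone has the lowest threshold, and that threshold is $B(x)$. Both claims follow.
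\end{proof}

\subsection{The three regions}

\begin{proposition}[Three-region equilibrium; \citealp{bauer2026a}, Propositions 2--3]\label{prop:main}
In the model of Section~\ref{sec:model} the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=3pt]
\item \emph{Lower cutoff.} If $0\notin\X$, put $a=s_F$. If $0\in\X$ and $F<Q(\alpha)$, there is an $a\in(s_F,\alpha)$ with $Q(a)=F$. Under the power technology $Q$ is strictly increasing, so this root is unique.

\item \emph{Upper cutoff.} For any $a$ as in (i), $\Phi_a'<0$ on $[a,\alpha]$. If $\Lam_a(\alpha)\le C$, that is, $\Phi_a(\alpha)\ge0$, put $c^*=\alpha$. If $\Phi_a(a)>0>\Phi_a(\alpha)$, then $\Phi_a$ has a unique root $c^*\in(a,\alpha)$.

\item \emph{Equilibrium.} In both cases of (ii), it is a D1 equilibrium for types $s<a$ to send $0$, types $s\in[a,c^*]$ to send $\Lam_a(s)$, and types $s>c^*$ to send $C$. The D1 belief at every unused message is $\rho(c^*)$.

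\item \emph{Pooling at zero.} If $0\in\X$ and all types send $0$, the D1 belief at every positive message is $\rho(\alpha)$. This is a D1 equilibrium if and only if $F\ge Q(\alpha)$.

\item \emph{Pooling at the ceiling.} If all types send $C$, the D1 belief at every other message is $\rho(s_F)$. When $0\in\X$, this pool is a PBE if and only if
\begin{equation}\label{eq:zero}
\max_{s\in[s_F,\alpha]}\bigl\{\lambda[\rho(s_F)-\bar\rho]+u(s)C\bigr\}\le0,
\end{equation}
and it is then a D1 equilibrium. This applies in particular when $\Phi_a(a)\le0$.

\item \emph{Least cost.} For $s_F\le a<c\le\alpha$, $\Lam_a$ is pointwise least among the schedules $\ell\ge F$ that separate $[a,c]$.
\end{enumerate}
\end{proposition}

\begin{proof}
Step 1 (the cutoffs). $Q$ is continuous and $Q(s_F)=0$, which gives the root in (i). Under the power technology, averaging over $s=ta+(1-t)s_F$ gives
\[
Q(a)=\frac{\lambda\rho(a)}{1-\rho(a)}\cdot
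\left[1-\int_0^1\Bigl(t+(1-t)\frac{s_F}{a}\Bigr)^{p}dt\right].
\]
Both factors are nonnegative and strictly increasing in $a$, proving (i). Next, $\rho_H\ge\rho$, and $\rho_H'(c)$ is positive: it equals $[\rho_H(c)-\rho(c)]/(\alpha-c)$ for $c<\alpha$ and $\rho'(\alpha)/2$ at $\alpha$. Hence
\[
\Phi_a'=-\lambda\left[\frac{\rho_H'}{u}+\frac{(\rho_H-\rho)\rho'}{u^2}\right]<0,
\]
and (ii) follows.

Step 2 (an arc and two tangents). Put $y=\Lam_a(c^*)$. Then $y\le C$, and $y<C$ if $c^*<\alpha$, because in that case $\Phi_a(c^*)=0$ and $\rho_H(c^*)>\rho(c^*)$. So the three regions send distinct admissible messages. Let $\tau$ equal $a$ on $[0,F]$, $\Lam_a^{-1}$ on $[F,y]$, and $c^*$ on $[y,C]$. On the middle interval $u(\tau(x))=u(a)e^{-(x-F)/\lambda}$. Thus $\lambda B'=u\circ\tau$ holds on all of $[0,C]$ for the curve
\begin{equation}\label{eq:curve}
B(x)=\begin{cases}
\rho(a)-u(a)(F-x)/\lambda, & 0\le x\le F,\\
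\rho(\tau(x))=1-u(a)e^{-(x-F)/\lambda}, & F\le x\le y,\\
\rho(c^*)+u(c^*)(x-y)/\lambda, & y\le x\le C,
\end{cases}
\end{equation}
drawn in Figure~\ref{fig:curve}. On $[F,y]$ it is the Bayesian belief by construction. If there is a lower pool, $Q(a)=F$ says that $B(0)=\rho_L(a)$. If there is an upper pool, $\Phi_a(c^*)=0$ says that $B(C)=\rho_H(c^*)$. All unused messages lie in $(y,C]$, where $B(x)>\rho(c^*)=\rho(\tau(x))$. Lemma~\ref{lem:curve} gives (iii).

Step 3 (straight lines). For (iv), apply the lemma with $\tau\equiv\alpha$ and $B(x)=\bar\rho+u(\alpha)x/\lambda$. As $B$ is increasing, \eqref{eq:test} reads $B(F)\ge\rho(\alpha)$, which is $F\ge Q(\alpha)$. For (v), apply it with $\tau\equiv s_F$ and $B(x)=\bar\rho-u(s_F)(C-x)/\lambda$. When $0\in\X$, \eqref{eq:test} reads $B(0)\ge\rho(s_F)$. This is \eqref{eq:zero}, whose maximum is attained at $s_F$. If it fails, type $s_F$ prefers zero even at the worst belief, so no beliefs support the pool.

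Step 4 (least cost). Step~2, applied with ceiling $\Lam_a(\alpha)$, gives a curve \eqref{eq:curve} along which \eqref{eq:key} shows that $\Lam_a$ separates $[a,\alpha]$; no cutoff equation is needed for this. If $\ell$ separates $[a,c]$, the two incentive constraints between types $s<t$ give
\[
\lambda\,\frac{\rho(t)-\rho(s)}{u(s)}\le\ell(t)-\ell(s)\le\lambda\,\frac{\rho(t)-\rho(s)}{u(t)}.
\]
Divide by $t-s$ and let either type tend to the other. Then $\ell'$ exists and equals $\lambda\rho'/u=\Lam_a'$, so $\ell-\Lam_a$ is the constant $\ell(a)-F\ge0$.
\end{proof}

\begin{figure}[htbp]\centering
\begin{tikzpicture}[x=4.2cm,y=4.4cm]
\draw[->] (0,0)--(2.3,0) node[right]{$x$};
\draw[->] (0,0)--(0,1.05) node[above]{$B(x)$};
\draw[dashed] (0,0.2)--(0.6,0.5);
\draw[very thick,domain=0.6:1.4,smooth] plot (\x,{1-0.5*exp(0.6-\x)});
\draw[dashed] (1.4,0.775)--(2.1,0.933);
\draw[dotted,thick] (1.4,0.775)--(2.1,0.775) node[right]{$\rho(c^*)$};
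\fill (0,0.2) circle (2pt) node[left]{$\rho_L(a)$};
\fill (2.1,0.933) circle (2pt) node[right]{$\rho_H(c^*)$};
\node[above left] at (0.6,0.5) {$\rho(a)$};
\node[below] at (0,-0.015) {$0$};
\draw (0.6,0.015)--(0.6,-0.015) node[below]{$F$};
\draw (1.4,0.015)--(1.4,-0.015) node[below]{$y$};
\draw (2.1,0.015)--(2.1,-0.015) node[below]{$C$};
\end{tikzpicture}
\caption{The curve \eqref{eq:curve}, schematically. Separating types occupy the solid arc. The two pools lie on its dashed tangents. The D1 belief, dotted, stays below the curve.}
\label{fig:curve}
\end{figure}

\begin{remark}[Where the saving lies]
Table~\ref{tab:compare} lists the arguments of the original proof and their replacements. The derivative of $\Phi_a$ is essentially the original calculation, kept because its sign is part of the statement. Step~4 differs from the original first-order argument only in that it does not presuppose a differentiable schedule. The ``only if'' in (iv) and the ``if'' in (v) go beyond the original statement and need no separate proof.
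\end{remark}

\begin{table}[htbp]\centering\small
\caption{The two proofs compared}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
Claim to be checked & \citet{bauer2026a} & Here\\
\midrule
Lower pool rejects the schedule & derivative of a gain function & sign of \eqref{eq:key}\\
Separating types reject zero & envelope theorem & same\\
Separating types reject mimicry & $r-1-\log r\ge0$ & same\\
Separating types reject $C$ & single-crossing derivative & same\\
Upper pool rejects lower messages & reduction to the upper cutoff & same\\
Lower pool rejects $C$ & single crossing through the cutoff & same\\
No type enters the gap & comparison with mimicking $c^*$ & same\\
D1 belief in the gap & threshold slope on each side of $c^*$ & same\\
\midrule
Complete pooling & treated separately & Lemma~\ref{lem:curve}, $\tau$ constant\\
$Q$ is increasing & differentiation of a closed form & two increasing factors\\
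\bottomrule
\end{tabular}
\end{table}

\subsection{When the window closes}

One case remains: $\Phi_a(a)\le0$. A straight line handles it too. Put
\[
R(d)=\lambda\,\frac{\rho_H(d)-\rho_L(d)}{u(d)}.
\]

\begin{corollary}[The remaining regime]\label{cor:rest}
Take $a$ as in Proposition~\ref{prop:main}(i), choosing the smallest root if there are several, and suppose $\Phi_a(a)\le0$. If $0\notin\X$ or \eqref{eq:zero} holds, pooling at $C$ is a D1 equilibrium. Otherwise $R(d)=C$ for some $d\in(s_F,a]$, and it is a D1 equilibrium for types below $d$ to send $0$ and all others to send $C$. Consequently a D1 equilibrium exists for both message sets and all $0<F\le C$.
\end{corollary}

\begin{proof}
If $0\notin\X$, then $a=s_F$, and $\Phi_a(a)\le0$ says that the second line of Step~3 has $B(F)\ge\rho(s_F)$. So \eqref{eq:test} holds. If $0\in\X$ and \eqref{eq:zero} holds, use part (v).

In the remaining case $\Phi_a(a)=C-R(a)$, because $F=Q(a)$, and the failure of \eqref{eq:zero} means $C>R(s_F)$. Thus $R(s_F)<C\le R(a)$, and continuity gives $d$. Take $\tau\equiv d$ and $B(x)=\rho_L(d)+u(d)x/\lambda$. Then $B(0)=\rho_L(d)$ and $B(C)=\rho_H(d)$ are the Bayesian beliefs. Since $a$ is the smallest root, $Q(d)\le F$, so $B(x)\ge B(Q(d))=\rho(d)$ on $[F,C]$. Lemma~\ref{lem:curve} applies. Together with parts (iii) and (iv), these cases cover all parameters.
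\end{proof}

\section{Robustness}

\paragraph{The prior.} Uniformity enters only in Step~1. For a prior with continuous positive density $g$ and distribution function $G$, we have $\rho_H'=(\rho_H-\rho)g/(1-G)>0$ below $\alpha$, and again $\rho_H'(\alpha)=\rho'(\alpha)/2$. Proposition~\ref{prop:main} and Corollary~\ref{cor:rest} therefore hold for every such prior, apart from the monotonicity of $Q$ and the uniqueness of $a$.

\paragraph{The rescue technology.} Both the original proof and ours use the power technology for the uniqueness of $a$. The assumption $\rho'>0$ would not be enough. Consider the step function equal to $0.1$, $0.5$ and $0.9$ on the first quarter, middle half and last quarter of the uniform type interval. For it, $Q/\lambda$ equals $0.6$ one third of the way along, $0.3$ two thirds of the way along, and $4$ at the top. Any smooth $\rho$ with $\rho'>0$ that is close enough to it, in mean and at those three points, gives at least three roots of $Q(a)=\lambda/2$. Parts (ii) and (iii) apply to each root.

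\section{Limitations and conclusion}

Three limits apply, all shared with the original theorem. \emph{The positive messages form one interval.} We do not treat message sets with further holes. \emph{The result constructs equilibria.} It gives uniqueness of the cutoffs under the stated conditions and makes no claim of uniqueness among all equilibria. \emph{The payoff is taken as given.} Clients pay for perceived skill only; \citet{bauer2026b} argues that the continuous schedule does not survive once the null contract and the client's expected recovery are priced, and works with a binary menu instead.

Within these limits the theorem rests on one concave curve. Its slope assigns types to messages, its endpoints give the two cutoff equations, and its height over the unused messages supports the D1 beliefs.

\end{document}
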